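# The Value of External Controls for Testing Whether Any Subgroup Benefits in Randomized Clinical Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A targeted therapy can help some biomarker subgroups and harm others, and its further development depends on whether it helps anyone. We determine how much external controls can contribute to this question when false positives must be controlled however biased the external data are. For $K$ subgroups and normal outcomes we find the smallest detectable benefit, up to constant factors, for every $K$ and all sizes $n_0\le n_1\le n_E$ of the control arm, the experimental arm and the external sample. If the external patients are a random sample from an arbitrary population, the control arm can be smaller than the experimental arm by any factor $K^{\gamma}$, $\gamma<1$, and the trial still attains the rate it would have with known control means. If the level must hold conditionally on the external data, there is a further cost, whose order we determine. For a simple Bayesian working model the difference is extreme. The best expected power tends to one under the first requirement and to the nominal level under the second.

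## 1 Introduction

Early randomized clinical trials (RCTs) of targeted therapies often enroll many biomarker subgroups, with little indication of which will respond. Records of patients treated with the control therapy are often plentiful, and they could allow fewer participants to be randomized to control. These records may be biased. With a single population, strict control of false positives then rules out a gain in power (Kopp-Schneider et al., 2020).

Ren et al. (2025) showed that external data (ED) can help when effects vary across subgroups. Their permutation test is exact for any ED and maximizes Bayesian expected power. Both guarantees concern the hypothesis that treatment has *no effect*. The hypothesis that motivates their work is larger: *no subgroup benefits*, although some may be harmed. For it they suggest modified statistics, supported by simulations, which do not control the level in general (Section 2.1). What ED can contribute to testing this hypothesis, and how small a control arm they allow, was left open.

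We answer these questions in their normal subgroup model. The answer depends on whether the false positive rate is averaged over the ED or computed with the ED held fixed, a choice that is still debated (Friede and Röver, 2026). Our main result, Proposition 2, gives matching finite-sample upper and lower bounds under both conventions. The optimal tests multiply randomized contrasts by weights that can be negative but have nonnegative expectation whatever the bias. They can establish that someone benefits when no benefiting population can be identified.

Tests concerning the signs of subgroup effects go back to Gail and Simon (1985), and Caughey et al. (2023) give randomization tests of one-sided nulls. The closest minimax results concern a single sample. Building on Juditsky and Nemirovski (2002), Blanchard et al. (2018) bounded the separation needed to test that a normal mean lies in an orthant, with a gap of $\log^{3/2}K$ between their bounds; see also Kania et al. (2025). Gerber and Polyanskiy (2024) found trade-offs between the sizes of three samples when the null is an equality. From earlier work we take moment-matching priors and unbiased estimation of smooth surrogates (Lepski et al., 1999; Cai and Low, 2011), and the complex-variable form of the estimators (Stefanski, 1989). To our knowledge, the three-sample rates for the one-sided null and the separation between the two conventions are new.

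## 2 Method

### 2.1 Notation

There are $K$ equally prevalent subgroups, and outcomes are normal with unit variance. The experimental arm, the control arm and the ED have sizes $n_1$, $n_0$ and $n_E$. We observe independent subgroup averages

$$\bar Y_{ak}\sim N(\mu_{ak},K/n_a),\qquad a\in\{1,0,E\},\quad k=1,\dots,K,\tag{1}$$

and take (1) as the model for all positive sample sizes. Throughout, $r=n_0/n_1\le1$ and $r_E=n_E/n_1\ge1$. The effects are $\tau_k=\mu_{1k}-\mu_{0k}$. The null hypothesis and the *benefit* are

$$H_0:\ \tau_k\le0\ \text{ for all }k,\qquad\qquad B=\frac1K\sum_k(\tau_k)_+ .$$

Thus $B$ is the gain from giving each subgroup its better treatment instead of the control.

A possibly randomized test $\phi$ has *unconditional level* $\alpha$ if $\mathbb E\phi\le\alpha$ under $H_0$ for every $\mu_E$. It has *conditional level* $\alpha$ if $\mathbb E(\phi\mid\bar Y_E=y)\le\alpha$ under $H_0$ for every $y$. The second requirement is stronger. Neither restricts the bias $\mu_E-\mu_0$.

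Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\epsilon_U$ be the infimum of the $\epsilon$ for which some test of unconditional level $\alpha$ has power at least $1-\beta$ whenever $B\ge\epsilon$ and $\mu_E=\mu_0$. Define $\epsilon_C$ likewise for conditional level. The constants in $\lesssim$ and $\asymp$, and those written $C$, depend at most on $\alpha$ and $\beta$.

*Why a new test is needed.* Take one covariate $z$ uniform on $\{-1,0,1\}$, mean zero for all controls, and effects $(0,0,-1)$. Let the sample sizes grow with $r$ and $r_E$ fixed. In the linear working model of Ren et al., the posterior of the effect concentrates on the least-squares line $-1/3-z/2$. Their statistic $\tilde m_2$, the posterior mean of $B$, therefore tends to $1/18$. After a random permutation the limiting line is multiplied by $r_E/\{(1+r)(r+r_E)\}<1$. The permutation test rejects with probability tending to one, although no subgroup benefits.

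### 2.2 An ED Augmented Test with Signed Weights

*Splitting the data.* Measure outcomes in units of $(6K/n_1)^{1/2}$ and drop the index $k$. By auxiliary randomization, a normal observation yields $j$ independent copies with $j$ times its variance. Make four copies of $\bar Y_1$ and two of $\bar Y_0$. Two treated-minus-control differences give $U$ and $U'$.

The other two treated copies give $X$ and $X'$. In the *unconditional version* we subtract two independent copies of $\bar Y_E$ and put $x=\mu_1-\mu_E$. In the *conditional version* we subtract $\bar Y_E$ itself from both and put $x=\mu_1-\bar Y_E$. After adding noise where needed we have, independently given $x$,

$$U,U'\sim N(\tau,s^2),\qquad X,X'\sim N(x,1),\qquad s=r^{-1/2}.$$

If $\mu_E=\mu_0$, then $x=\tau+\xi$ with $\xi\sim N(0,v)$. Here $v=0$ in the unconditional version and $v=1/(6r_E)$ in the conditional version.

*Definition of the statistic.* Choose an integer $d\ge1$. Let $D=1$ in the unconditional version and $D=\lceil d/\log(e/r)\rceil$ in the conditional version. Set

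$$h=\max\{1,(12v)^{1/3}d/D\},\qquad\eta=D^2d^{-3/2},\qquad M=7h\eta,\qquad\delta=M/D^2 .$$

With the entire function $g(z)=\sinh^2(\sqrt z)/z$, define

$$w(z)=g(z/\eta)^D,\qquad q(z)=z\Big\{\frac1D\sum_{j\ge0}\binom D{2j+1}\Big(\frac zM\Big)^j\Big\}^2 .$$

For $Z$ standard normal, put $\hat w(t)=\mathbb E\,w(t+iZ)$ and $\hat q(t)=\mathbb E\,q(t+isZ)$. These functions are real, and $\hat w(X)$ and $\hat q(U)$ are unbiased for $w(x)$ and $q(\tau)$. Each subgroup contributes

$$T=\mathbb I(U'\ge-s)\Big\{\hat q(U)\,\hat w(X)\,\mathbb I(X'\le4\sqrt d)+e^{3d}\,U\,\mathbb I(X'>4\sqrt d)\Big\}.\tag2$$

In the unconditional version $\hat q(U)=U$, so $T$ is a weighted randomized contrast. The weight $\hat w(X)$ can be negative, but its mean is nonnegative for every $x$. This protects the level against bias. When the ED are unbiased, $\tau w(\tau)=-\eta\sin^2\sqrt{|\tau|/\eta}\ge-\eta$ for $\tau<0$. A harmed subgroup then hides little of the benefit elsewhere, however severe the harm.

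**Proposition 1.** *There is an absolute constant $C_0\ge1$ with the following property. Reject $H_0$ when $\sum_kT_k>se^{C_0d}(K/\alpha)^{1/2}$. The two versions of this test have unconditional and conditional level $\alpha$, respectively. If $\mu_E=\mu_0$, the power is at least $1-\beta$ whenever*

$$B\ge C\Big\{h\Big(\frac K{n_1d^3}\Big)^{1/2}+\frac{e^{C_0d}}{n_0^{1/2}}\Big\}.$$

The proof is in Section SM1.

### 2.3 The Smallest Detectable Benefit

With a suitable $d$, no test improves on (2) by more than a constant factor.

**Proposition 2 (main result).** *Let $\ell=\log(e+rK)$ and $\lambda=\min\{\ell,\log(1/r)\}$. For every $K\ge1$ and all $n_0\le n_1\le n_E$,*

$$\epsilon_U\asymp\frac1{n_0^{1/2}}+\Big(\frac K{n_1\ell^3}\Big)^{1/2},\qquad\qquad\epsilon_C\asymp\frac1{n_0^{1/2}}+\Big(\frac K{n_1\ell^3}\Big)^{1/2}\Big(1+\frac\lambda{r_E^{1/3}}\Big).$$

Sections SM1 to SM3 contain the proof. The term $n_0^{-1/2}$ is the cost of confirming a benefit in one prespecified population. Otherwise the size of the control arm enters only through logarithms.

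**Corollary 1.** *Let $r=K^{-\gamma}$ with $0<\gamma<1$, and let $K$ be large. In units of $(K/n_1)^{1/2}$, and with constants that also depend on $\gamma$, the smallest detectable benefit has the following order.*

| Information on the control therapy | Detectable benefit |
|---|---|
| RCT only | $K^{\gamma/2}\log^{-3/2}K$ |
| RCT and ED, conditional level | $\log^{-3/2}K+r_E^{-1/3}\log^{-1/2}K$ |
| RCT and ED, unconditional level | $\log^{-3/2}K$ |
| Control means known | $\log^{-3/2}K$ |

These results have three consequences for a trial designed to detect $B\ge\epsilon$.

1. Without ED, the trial needs of order $K/(\epsilon^2\log^3K)$ randomized controls, however large its experimental arm.
2. With ED and unconditional level, $K^{a}/\epsilon^2$ controls suffice for any fixed $0<a<1$. The experimental arm remains of order $K/(\epsilon^2\log^3K)$.
3. With that control arm, conditional level multiplies the required experimental arm by order $1+r_E^{-2/3}\log^2K$. This factor is bounded exactly when $r_E\gtrsim\log^3K$.

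### 2.4 The Test with Binary or Bounded Outcomes

The unconditional upper bound does not rely on normality, and it allows fewer randomized controls than subgroups. Suppose that outcomes lie in $[0,1]$, with subgroup means $\mu_{ak}$. The three samples are independent and each is iid. In the RCT the subgroup labels are uniform.

**Proposition 3.** *There is a test with level $\alpha$ under $H_0$ for all outcome distributions and every external population, with the following power. Suppose that the external population has the same prevalences and subgroup means as the RCT controls, and that $n_1\ge CK\log(eK)$. Then the power is at least $1-\beta$ whenever $B\ge C[n_0^{-1/2}+\{K/(n_1\ell^3)\}^{1/2}]$.*

See Section SM4 for the proof.

## 3 A Working Model with Effects of Both Signs

In the worst case the two conventions differ by a logarithmic factor. Under Bayesian expected power (BEP), the power averaged over a prior, they can differ much more.

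Return to (1), and fix $\delta>0$ and $0<\rho<1/2$. Independently across subgroups, let $\tau_k=\delta$ with probability $\rho$ and $\tau_k=-\delta$ otherwise. Put $\mu_{1k}=0$ and $\mu_{0k}=\mu_{Ek}=-\tau_k$. The therapy helps a minority and is harmful on average.

**Proposition 4.** *Let $n_0=K^{a_0}/\delta^2$ and $n_1=n_E=K^{a_1}/\delta^2$, where $0<a_0<2/3$ and $1-a_0/2<a_1<1$. As $K\to\infty$:*

*(i) some test of unconditional level $\alpha$ has BEP tending to one;*

*(ii) every test of conditional level $\alpha$, and hence every valid test that ignores the ED, has BEP at most $\alpha+o(1)$;*

*(iii) for any rule that selects a nonempty set of subgroups, the total effect in that set is positive with probability at most $2\rho+o(1)$.*

The proof is in Section SM5. Over a polynomial range of sample sizes, knowing only that the ED were sampled from some population takes the best BEP from $\alpha$ to one. Parts (i) and (iii) also separate proving that a useful treatment rule exists from finding one. Bastani et al. (2026) obtain a related partial separation in policy learning.

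## 4 Discussion

For testing whether anyone benefits, ED that are never assumed unbiased can replace almost all randomized controls. They cannot reduce the order of the experimental arm. Ren et al. suggested that ED could support unbalanced randomization, and Proposition 2 quantifies how far this can go. It also shows that the choice between conditional and unconditional error control changes what a trial can establish.

Our results give orders of magnitude. The constants in (2) were chosen to simplify the proofs and are too conservative for a trial with a few subgroups. The power guarantees assume unbiased ED. Running the test together with its RCT-only counterpart, each at level $\alpha/2$, retains the RCT-only rate under any bias. The lower bounds and the conditional rate are proved for normal outcomes and equal prevalences only.

## Supplementary materials

### SM1 Proof of Proposition 1 and of the upper bounds in Proposition 2

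**Lemma SM1.** *(a) For complex $z$, $|g(z)|\le\exp(2\operatorname{Re}\sqrt z)$. For real $z$ and $u\ge0$,*

$$0\le g(z-u)\le g(z_+)\Big(1+\frac u{5+2\sqrt{z_+}}\Big)^{-1}.$$

*(b) For $t\ge0$, $q(t)\ge t$. For $t\le0$, $-\delta(1+|t|/M)^D\le q(t)\le0$. For complex $z$, $|q(z)|\le|z|(2+2|z|/M)^{D-1}$.*

*Proof.* (a) The first bound follows from $\sinh(y)/y=\frac12\int_{-1}^1e^{ty}dt$.

The product $g(z)=\prod_{j\ge1}\{1+z/(\pi j)^2\}^2$ shows that $1/g$ is convex on $(-\pi^2,\infty)$, with tangent $1-z/3$ at zero. For $z\le-3/2$ we have $g(z)\le1/|z|\le1/(1-z/3)$. Let $\Psi$ equal $1/g$ on $[0,\infty)$ and $1-z/3$ on $(-\infty,0]$. Then $\Psi$ is convex and decreasing, and $g\le1/\Psi$. For $z\ge0$,

$$-\frac{\Psi'(z)}{\Psi(z)}=\sum_{j\ge1}\frac2{z+\pi^2j^2}\ge\int_1^\infty\frac{2\,dy}{(\sqrt z+\pi y)^2}\ge\frac1{5+2\sqrt z}.$$

Now use $\Psi(z-u)\ge\Psi(z_+-u)$ and the tangent of $\Psi$ at $z_+$.

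(b) The first claim is immediate. For $t\le0$, $q(t)=-\delta[\operatorname{Im}\{(1+i\sqrt{|t|/M})^D\}]^2$, which gives the second. Finally, $D^{-1}\binom D{2j+1}\le\binom{D-1}{2j}$ gives $|q(z)|\le|z|(1+\sqrt{|z|/M})^{2(D-1)}$. ∎

Let $\zeta=Z+iZ'$ with independent standard normal parts. The mean value property gives $\mathbb E\{\hat w(X)\mid x\}=w(x)$ and $\mathbb E\hat q(U)=q(\tau)$. By Jensen's inequality, the corresponding second moments are at most $\mathbb E_\zeta|w(x+\zeta)|^2$ and $\mathbb E|q(\tau+s\zeta)|^2$.

*Means.* With $p_x=\operatorname{pr}(X'>4\sqrt d\mid x)$,

$$\mathbb E(T\mid x)=\operatorname{pr}(U'\ge-s)\{(1-p_x)\,q(\tau)w(x)+p_x\,e^{3d}\tau\}.\tag{S1}$$

This is nonpositive for $\tau\le0$ and every $x$.

Now let $x=\tau+\xi$, and put $\Gamma=\mathbb E\{w(\xi)\,\mathbb I(0\le\xi\le h^2\eta)\}$. On $[0,\infty)$ the function $w$ is increasing and at least one. Also $v/(h^2\eta)^2\le1/12$, so symmetry and Chebyshev's inequality give $\Gamma\ge11/24$. We claim that

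$$\mathbb ET\ge\Gamma(\tau_+/2-5\delta).\tag{S2}$$

Suppose that $\tau\ge0$. Then (S1) is at least $\frac12\tau\min\{w(x),e^{3d}\}\ge0$. For $0\le\xi\le h^2\eta$ we have $w(\xi)\le w(x)$ and $w(\xi)\le e^{2Dh}\le e^{3d}$, because $D\le d$ and $v\le1/6$. This proves (S2) for $\tau\ge0$.

Suppose that $\tau<0$. Since $\mathbb Ee^{\theta(X'-\tau)}\le e^{\theta^2}$, the Chernoff bound at $\theta=2\sqrt d$ gives

$$e^{3d}|\tau|\operatorname{pr}(X'>4\sqrt d)\le|\tau|e^{-d-2|\tau|}\le d^{-3/2}\le\Gamma\delta .$$

Apply Lemma SM1 with $z=\xi/\eta$ and $u=|\tau|/\eta$. It yields

$$|q(\tau)|\,w(\tau+\xi)\le\delta\,g(z_+)^D\max\Big\{1,\frac{5+2\sqrt{z_+}}{7h}\Big\}^D.$$

The right side equals $\delta$ for $z<0$ and $\delta w(\xi)$ for $0\le z\le h^2$. For $z>h^2$, which can occur only if $v>0$, it is at most

$$\delta e^{3D\sqrt z}\le\delta e^{3Dz^2/h^3}\le\delta e^{\xi^2/(4v)}.$$

Its expectation is therefore at most $\delta(1/2+\Gamma+2^{-1/2})\le4\Gamma\delta$. This completes the proof of (S2).

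*Second moments.* Since $(\operatorname{Re}\sqrt{x+\zeta})^2\le x_++|\zeta|$,

$$|w(x+\zeta)|\le\exp\{2d^{3/4}(x_++|\zeta|)^{1/2}\}\le\exp\{d+\sqrt d\,(x_++|\zeta|)\}.$$

The Chernoff bound at $\theta=-6\sqrt d$ gives $1-p_x\le e^{Cd-6\sqrt d\,x_+}$. Hence

$$\mathbb E\{\hat w(X)^2\,\mathbb I(X'\le4\sqrt d)\mid x\}\le e^{Cd-4\sqrt d\,x_+}.\tag{S3}$$

Put $R=|\tau|/s+|\zeta|$. Since $M\ge\eta$,

$$1+sR/M\le(1+s\sqrt D/M)\,e^{R/\sqrt D}\le2s(d/D)^{3/2}e^{R/\sqrt D}.$$

The choice of $D$ ensures that $s^{D-1}\le e^{d/2}$, and $(d/D)^D\le e^d$ always holds. Lemma SM1(b) then gives $|q(\tau+s\zeta)|\le se^{Cd+2\sqrt dR}$. Therefore

$$\mathbb E\hat q(U)^2+\mathbb EU^2\le s^2e^{Cd+4\sqrt d\,|\tau|/s}.\tag{S4}$$

For $\tau\le0$ we have $\operatorname{pr}(U'\ge-s)\le e^{Cd-4\sqrt d\,|\tau|/s}$. With (S3) and (S4), this gives $\mathbb E(T^2\mid x)\le s^2e^{Cd}$ for every $x$.

For $\tau>0$ and $x=\tau+\xi$, multiply (S3) by (S4) and average over $\xi$, using $s\ge1$. The first term of (2) then has second moment at most $s^2e^{Cd}$. The second term is $e^{3d}UI$, where $I$ is an indicator independent of $U$, and

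$$\operatorname{var}(UI)\le\mathbb E(UI-\tau)^2\le s^2+\tau^2\{\operatorname{pr}(U'<-s)+\operatorname{pr}(X'\le4\sqrt d)\}\le s^2e^{Cd}.$$

All these constants are absolute. So for some $C_0$, the number $V^2=s^2e^{2C_0d}$ bounds both $\operatorname{var}(T\mid x)$ under $H_0$ and $\operatorname{var}(T)$ when $\mu_E=\mu_0$.

*Conclusion.* Subgroups are independent, also given the ED. Chebyshev's inequality and (S1) give the level. By (S2), the power is at least $1-\beta$ once

$$B\ge10\delta+5(\alpha^{-1/2}+\beta^{-1/2})VK^{-1/2}.$$

Returning to the original units proves Proposition 1.

For Proposition 2 take $d=\lceil\ell/(4C_0)\rceil\asymp\ell$. Considering $rK\le1$ and $rK>1$ separately,

$$e^{C_0d}n_0^{-1/2}\lesssim(e+rK)^{1/4}n_0^{-1/2}\lesssim n_0^{-1/2}+\{K/(n_1\ell^3)\}^{1/2}.$$

In the unconditional version $h=1$. In the conditional version $d/D\le\min\{d,\log(e/r)\}$, so $h\lesssim1+\lambda r_E^{-1/3}$. ∎

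### SM2 Proof of the lower bound on $\epsilon_U$ and of Corollary 1

The symbols $D,M,\delta,v$ are defined afresh in this section and the next. Write $\Delta_t$ for a unit mass at $t$, $\mathcal N_v$ for the $N(0,v)$ density, and $\mathcal N=\mathcal N_1$.

**Lemma SM2.** *Let $z,M,b_1,\dots,b_m>0$, with $m\ge0$, and let $J\ge1$ be an integer. There is a real function $S$ on $(-M,0)$, jointly measurable in $z$ and its argument, such that $\int PS=P(z)$ for every polynomial $P$ of degree below $J$, and*

$$|S(t)|\le\frac{\min\{e^{2J\sqrt{z/M}},\ (4+4z/M)^J\}}{z+|t|}\ \prod_{j=1}^m\frac{(1+\sqrt{z/b_j})^2}{1+|t|/b_j}.$$

We call $S$ a *sweep* of $z$ onto $(-M,0)$, of order $J$ and with scales $b_1,\dots,b_m$.

*Proof.* Off the segment $[-M,0]$, the function $\psi(y)=\{y/(y+M)\}^{1/2}$ is analytic with positive real part. Put

$$R(y)=\Big(\frac{1-\psi(y)}{1+\psi(y)}\Big)^J\prod_j\big\{1+\psi(y)\sqrt{M/b_j}\big\}^{-2}.$$

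Then $|R|\le1$, $R(\bar y)=\overline{R(y)}$, and $R(y)=O(|y|^{-J})$ at infinity. For real $P$ of degree below $J$, Cauchy's formula on a contour shrinking to the segment gives

$$P(z)R(z)=\frac1\pi\int_{-M}^0\frac{P(t)\operatorname{Im}R(t+i0)}{t-z}\,dt .$$

Dividing by $R(z)>0$ defines $S$. On the segment, $\psi$ is imaginary and $M|\psi|^2\ge|t|$, so $|R|\le\prod_j(1+|t|/b_j)^{-1}$. At $z$ we have $M\psi^2\le z$ and

$$\frac{1+\psi}{1-\psi}=\big(\sqrt{1+z/M}+\sqrt{z/M}\big)^2\le\min\{e^{2\sqrt{z/M}},\,4+4z/M\}.\qquad∎$$

We use two standard facts. If a signed measure $\nu$ annihilates polynomials of degree below $J$, then

$$\|\nu*\mathcal N_{1/r}\|_1\le\frac{r^{J/2}}{\sqrt{J!}}\int|t|^J\,d|\nu|,\qquad\int\frac{(\nu*\mathcal N)^2}{\mathcal N(\cdot-\delta)}=\sum_{j\ge J}\frac1{j!}\Big\{\int(t-\delta)^jd\nu\Big\}^2.\tag{S5}$$

The first follows from Taylor's formula and $\|\mathcal N^{(J)}\|_1\le\sqrt{J!}$. The second follows by expanding $\iint e^{(t-\delta)(t'-\delta)}d\nu\,d\nu$. This expansion converges absolutely for every measure used below.

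*The term $n_0^{-1/2}$.* Take $\mu_{1k}=\epsilon$ and $\mu_{Ek}=0$, and compare $\mu_{0k}\equiv0$ with $\mu_{0k}\equiv\epsilon$. The Kullback–Leibler divergence is $n_0\epsilon^2/2$, so $\epsilon_C\ge\epsilon_U\gtrsim n_0^{-1/2}$. For bounded $K$ this term dominates both rates. We may therefore assume that $K$ exceeds any fixed constant.

*Reduction to one subgroup.* We use priors that are iid across subgroups, with $\mu_E=\mu_0$ and $\operatorname{pr}(\tau=\delta)\ge c_0$ for an absolute $c_0>0$. Then $B\ge c_0\delta/2$ with probability at least $1-4/(c_0K)$.

Suppose that the data of one subgroup are within squared Hellinger distance $H^2$ of a null mixture. The total variation distance between the full experiments is then at most $(KH^2)^{1/2}$. If $KH^2$ is a sufficiently small constant, no valid test has power $1-\beta$ throughout $B\ge c_0\delta/2$.

Below, $L=\lceil A\ell\rceil$ for a large constant $A\ge1$, and the constants $C$ do not depend on $A$.

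*The prior.* Use units in which $K/n_1=1$. Put $M=\sqrt L/9$ and $\delta=M/L^2$. Sweep $2\delta$ onto $(-M,0)$ with order $L$ and the single scale $2\delta$, and translate by $-\delta$. Subtracting the result from $\Delta_\delta$ gives a signed measure $\nu$ on $\{\delta\}\cup(-M-\delta,-\delta)$. It annihilates polynomials of degree below $L$, and its total variation $\|\nu\|$ is at most an absolute constant.

The alternative has $\mu_0=\mu_E=0$ and $\mu_1\sim G=|\nu|/\|\nu\|$. On the support, $|t-\delta|\le\sqrt L/3$. Since $G*\mathcal N\ge\mathcal N(\cdot-\delta)/\|\nu\|$, (S5) gives

$$\chi:=\int\frac{(\nu*\mathcal N)^2}{\|\nu\|^2\,G*\mathcal N}\le C2^{-L}.$$

*Case $r\ge K^{-1/2}$.* This case is the argument of Blanchard et al. (2018). The null has $\mu_0=\mu_E=0$ and $\mu_1\sim G-\nu/\|\nu\|$, which is a probability on the negative axis. Since $K\le e^{2\ell}$, we get $KH^2\le K\chi\le Ce^{2\ell}2^{-L}$.

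*Case $r<K^{-1/2}$.* The null keeps $\mu_E=0$ and $\mu_1\sim G$. It sets $\mu_0=\pm\delta$ according to the sign of $\nu$ at $\mu_1$, so that $\mu_0\ge\mu_1$. Put $a=\delta\sqrt r$ and $Z=\sqrt r\,\bar Y_0$. The likelihood ratio of the null to the alternative is

$$e^{-a^2/2}\Big\{\cosh(aZ)+\sinh(aZ)\,\frac{\nu*\mathcal N}{\|\nu\|\,G*\mathcal N}(\bar Y_1)\Big\}.$$

Its second moment under the alternative is $\cosh(a^2)+\chi\sinh(a^2)$. Hence

$$KH^2\le C(Kr^2\delta^4+Kr2^{-L})\le C(\delta^4+e^\ell2^{-L}).$$

In both cases $KH^2$ is small when $A$ is large. As $\delta\asymp\ell^{-3/2}$, the lower bound on $\epsilon_U$ follows. ∎

*Proof of Corollary 1.* Here $\ell\asymp\lambda\asymp\log K$, which gives the two middle rows. With $L=\lceil A\log(eK)\rceil$, the construction in the first case works for every $r$ and has known control means. This gives the lower bound in the last row. Exchanging the arms and changing signs gives the lower bound in the first row.

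The upper bound in the last row follows from the third row, because known means allow us to simulate the ED. For the first row, use half of the controls as ED, reduce the experimental arm to size $n_0/2$, and apply the bound on $\epsilon_U$ with $r=r_E=1$. ∎

### SM3 Proof of the lower bound on $\epsilon_C$

Put $v=1/(2r_E)$. If $v^{1/3}\lambda<12$, the bound follows from $\epsilon_C\ge\epsilon_U$. We therefore assume that $v^{1/3}\lambda\ge12$, and hence that $\log(1/r)\ge12$.

*Conditioning on the ED.* Use units of $\{(1+r)K/n_1\}^{1/2}$. The RCT data of a subgroup are equivalent to the independent variables

$$\bar Y_1-\bar Y_0\sim N(\tau,1/r),\qquad\bar Y_1+r\bar Y_0\sim N(\omega,1),\qquad\omega=\tau+(1+r)\mu_0 .$$

Give $\mu_0=\mu_E$ a centered normal prior, independent of $\tau\sim G$. Choose its variance so that $(1+r)\mu_0$ has variance $v$ given the ED. This is possible because $v<(1+r)/r_E$.

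Subtract the conditional mean of $(1+r)\mu_0$ from $\omega$ and from the second observation. Given the ED, the prior $\Pi_1$ of $(\tau,\omega)$ is then $\tau\sim G$ and $\omega\mid\tau\sim N(\tau,v)$. A test of conditional level $\alpha$ is valid for null parameters that depend on the ED. It therefore suffices to find a probability $\Pi_0$ on $\{(\tau,\omega):\tau\le0\}$ whose data distribution is close to that of $\Pi_1$.

*The prior.* Set

$$D=\lceil L/\lambda\rceil+3,\qquad b=\sqrt{vD},\qquad M=\sqrt L/9,\qquad\omega_0=30v^{2/3}\sqrt L,\qquad\delta=\frac v{4D\omega_0}.$$

Since $D\le5L/\lambda\le v^{1/3}L$, we have

$$b\le\omega_0/30\le\sqrt L,\qquad D^2\delta\le b/120\le M,\qquad1\ge\delta\gtrsim\lambda\,r_E^{-1/3}\ell^{-3/2}.$$

Let $\gamma_a(t)=a/(a+|t|)^2$ for $t<0$, which is a probability density. For a small absolute $c_0\le1/2$, take

$$G=c_0\Delta_\delta+\tfrac12(1-c_0)(\gamma_\delta+\gamma_b).$$

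The only mass of $\Pi_1$ outside the null lies on the line $\tau=\delta$, where it has density $f(\omega)=c_0\mathcal N_v(\omega-\delta)$. We obtain $\Pi_0$ from $\Pi_1$ by three changes. Each preserves the total mass at every $\omega$.

*Step 1: the part $\omega\le\omega_0$.* Let $S_1$ sweep $\delta$ onto $(-D^2\delta,0)$ with order $D+1$, one scale $\delta$ and $D$ scales $D^2\delta$. For $\omega\le\omega_0$, replace $f(\omega)\Delta_\delta$ by $f(\omega)S_1(\tau)\,d\tau$.

Since $1+u\ge e^{u/2}$ on $[0,1]$, Lemma SM2 gives $|S_1(\tau)|\le C\gamma_\delta(\tau)e^{-|\tau|/(2D\delta)}$. On the same range,

$$\log\frac{\mathcal N_v(\omega-\delta)}{\mathcal N_v(\omega-\tau)}=\frac{(\delta+|\tau|)(2\omega-\delta+|\tau|)}{2v}\le\frac{\delta+|\tau|}{2D\delta}.$$

So for $c_0$ small enough,

$$f(\omega)|S_1(\tau)|\le\tfrac14\gamma_\delta(\tau)\,\mathcal N_v(\omega-\tau).\tag{S6}$$

*Step 2: the part $\omega>\omega_0$.* Move this mass from $\tau=\delta$ to $\tau=0$.

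*Step 3: hiding the second change.* Let $S_{2,z}$ sweep $z$ onto $(-M,0)$ with order $L$ and $D+3$ scales $b$. Put

$$\kappa(\omega)=\int_{\omega_0}^\infty f(z)S_{2,z}(\omega)\,dz,\qquad\nu(\omega)=f(\omega)\,\mathbb I(\omega>\omega_0)-\kappa(\omega).$$

Then $\nu$ annihilates polynomials of degree below $L$. For $z\ge\omega_0$ we have $z\ge30b$ and $z-\delta\ge z/2$, and so

$$2L\sqrt{z/M}+2(D+3)\sqrt{z/b}\le\frac{6+4}{30^{3/2}}\cdot\frac{z^2}v\le\frac{(z-\delta)^2}{4v}.$$

Integrating the bound of Lemma SM2 against $f$ gives

$$|\kappa(\omega)|\le b^{-1}e^{-\omega_0^2/(16v)}(1+|\omega|/b)^{-D-3}\le b^{-1}e^{-56D}(1+|\omega|/b)^{-D-3}.$$

For $\omega\in(-M,0)$, sweep the points $\delta$ and $0$ onto $(\omega-2b,\omega-b)$, using a translate of Lemma SM2 with order $D+1$ and no scales. The difference $S_{3,\omega}$ of these sweeps satisfies $\int PS_{3,\omega}=P(\delta)-P(0)$ for $\deg P\le D$, and

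$$|S_{3,\omega}|\le2b^{-1}12^{D+1}(1+|\omega|/b)^{D+1}.$$

The third change is to add the density $\kappa(\omega)S_{3,\omega}(\tau)$. On its support,

$$\gamma_b(\tau)\,\mathcal N_v(\omega-\tau)\ge\frac{e^{-2D}}{9\sqrt{2\pi}\,b^2}\,(1+|\omega|/b)^{-2}\ge4|\kappa(\omega)S_{3,\omega}(\tau)|.\tag{S7}$$

The densities $\gamma_\delta$ and $\gamma_b$ each have weight at least $1/4$ in $G$. By (S6) and (S7), the resulting measure $\Pi_0$ is nonnegative. It is therefore a probability on $\{\tau\le0\}$.

*Distance between the data distributions.* By construction,

$$\Pi_1-\Pi_0=\nu'+(\Delta_\delta-\Delta_0)\otimes\nu,$$

where the section of $\nu'$ at $\omega$ is

$$\mathbb I(\omega\le\omega_0)f(\omega)(\Delta_\delta-S_1)+\kappa(\omega)(\Delta_\delta-\Delta_0-S_{3,\omega}).$$

Let $p_1$ and $p_0$ be the data densities, and let $e_1$ and $e_2$ be the convolutions of the two terms with the noise. Splitting the integral according to whether $|e_1|\ge|e_2|$,

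$$H^2\le\int\frac{(p_1-p_0)^2}{p_1+p_0}\le2\|e_1\|_1+4\int\frac{e_2^2}{p_1}.$$

Each section of $\nu'$ annihilates polynomials in $\tau$ of degree at most $D$. Moreover $\|\nu'\|\le C$, and $|\tau|\le3\sqrt L$ on its support. By (S5),

$$\|e_1\|_1\le C\Big(\frac{9eLr}{D+1}\Big)^{(D+1)/2}\le C(9e\lambda r)^{(D+1)/2}\le Cr^{(D+1)/4}\le Cr\,e^{-L/4}.$$

Here we used $\lambda\le\log(1/r)$, $\log(1/r)\ge12$ and $D+1\ge L/\lambda+4$.

The atom of $G$ gives $p_1(u,x)\ge2^{-1/2}c_0\,\mathcal N_{1/r}(u-\delta)\,\mathcal N(x-\delta)$. Since $\mathbb E|Z|^j\le\sqrt{j!}$ and $\|\kappa\|_1\le1$,

$$\Big|\int(\omega-\delta)^j\nu(\omega)\,d\omega\Big|\le v^{j/2}\sqrt{j!}+(2M)^j.$$

With $v\le1/2$, (S5) now gives

$$\int\frac{e_2^2}{p_1}\le C(e^{r\delta^2}-1)\sum_{j\ge L}\Big\{v^j+\frac{(2M)^{2j}}{j!}\Big\}\le Cr2^{-L}.$$

Hence $KH^2\le CKr\,e^{-L/4}\le Ce^{\ell-L/4}$, which is small for large $A$. The bound holds for every value of the ED. Averaging over the ED, the reduction in SM2 gives $\epsilon_C\gtrsim\delta$ in the present units. This completes the proof of Proposition 2. ∎

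### SM4 Proof of Proposition 3

Replace each outcome by a Bernoulli variable with that mean. We define a test for an unlimited supply of patients. The actual test does not reject if it runs out of patients, which cannot raise the level.

Measure effects in units of $(16K/n_1)^{1/2}$. Take independent Poisson$(n_0/8)$ numbers of patients from the control arm and from the first half of the experimental arm. The rescaled differences of responder counts give variables $U_k$ that are independent across subgroups, with mean $\tau_k$ and variance at most $s^2$. Repeat with new patients to obtain $U_k'$.

Put $m=n_1/(8K)$. In each subgroup, take independent Poisson$(m)$ numbers of patients from the rest of the experimental arm and from the ED. Let $N_1$ and $N_E$ count the responders. Then $X=(N_1-N_E)/\sqrt{2m}$ has mean $x=\mu_1-\mu_E$ and variance $\sigma^2\le1$. Repeat with new patients to obtain $X'$.

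Under the assumptions for power, Chernoff bounds show that the probability of running out is at most $CKe^{-m/C}+Ce^{-n_0/C}$. This is below $\beta/2$ when the constant in the proposition is large, because $B\le1$ forces $n_0$ to be large.

Use (2) with $D=1$, replacing $\hat w(X)$ by $\sum_jw^{(j)}(0)E_j$. Here $E_j$ is the coefficient of $\theta^j$ in

$$F_\theta=(1+\theta/\sqrt{2m})^{N_1}(1-\theta/\sqrt{2m})^{N_E}.$$

The Poisson generating function gives $\mathbb EF_\theta=e^{\theta x}$ and $\mathbb EF_\theta F_{\theta'}=e^{(\theta+\theta')x+\sigma^2\theta\theta'}$. The same identities hold for $e^{\theta Y-\sigma^2\theta^2/2}$ with $Y\sim N(x,\sigma^2)$. The partial sums of the new estimator therefore have the same means and covariances as their normal counterparts. The latter converge in $L^2$, because the Taylor partial sums of $w(z)$ are bounded by $w(|z|)$. So the new estimator has mean $w(x)$ and obeys the second-moment bound of SM1.

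We check the other facts used in SM1. First, $\mathbb Ee^{\theta(X'-x)}\le e^{\theta^2}$ for $|\theta|\le\sqrt{2m}$. This covers $|\theta|\le6\sqrt d$, because $d\lesssim\log(eK)$. Second, $\hat q(U)=U$, and the inequalities of Cantelli and Chebyshev give:

- for $\tau\ge0$, $\operatorname{pr}(U'\ge-s)\ge1/2$ and $\tau^2\operatorname{pr}(U'<-s)\le s^2$;
- for $\tau\le0$, $\mathbb E\{U^2\,\mathbb I(U'\ge-s)\}\le5s^2$.

The proof in SM1 now applies with $v=0$ and with $\beta/2$ in place of $\beta$. ∎

### SM5 Proof of Proposition 4

(i) Use the unconditional splitting of Section 2.2. In its units the effects are $\pm\bar\delta$, where $\bar\delta=(K^{a_1-1}/6)^{1/2}$, and $s^2=K^{a_1-a_0}$. Take

$$T=\mathbb I(U'\ge-s)\,\mathbb I(|X'|\le1)\,U\,\{(X+\bar\delta)^2-1\}.$$

Its mean is a positive multiple of $\tau(x+\bar\delta)^2$. Its second moment is at most $Cs^2$, both under $H_0$ for every $x$ and under the prior. Rejecting when $\sum_kT_k>s(CK/\alpha)^{1/2}$ therefore has unconditional level $\alpha$.

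Under the prior, harmed subgroups contribute mean zero and the others contribute a mean of order $\bar\delta^3$. Since $K\bar\delta^3/(s\sqrt K)\asymp K^{a_1+a_0/2-1}\to\infty$, Chebyshev's inequality shows that the BEP tends to one.

(ii) In each subgroup, the log likelihood ratio of the ED between $\tau_k=\pm\delta$ is normal given $\tau_k$, with mean $\pm2K^{a_1-1}$ and variance $4K^{a_1-1}$. The posterior probabilities $\rho_k$ of benefit therefore satisfy $\max_k|\rho_k-\rho|\to0$ in probability.

Fix ED for which every $\rho_k$ is close to $\rho$. Define a null prior with $\mu_{1k}=0$. It sets $\tau_k=-\delta/(1-2\rho_k)$ with probability $(1-2\rho_k)^2$ and $\tau_k=0$ otherwise. This prior has the same first two moments as the posterior given the ED.

In units of the standard deviation of $\bar Y_{0k}$, all effects are $O(K^{(a_0-1)/2})$. By (S5) with $J=3$, the squared Hellinger distance per subgroup is $O(K^{3(a_0-1)})=o(1/K)$. The conditional power is thus at most $\alpha+o(1)$, and averaging over the ED proves the claim.

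(iii) The RCT controls add a log likelihood ratio of still smaller variance, and the experimental arm is uninformative under the prior. So the posterior probabilities given all the data are also uniformly close to $\rho$, with probability tending to one. In any selected set, the posterior expected fraction of benefiting subgroups is then $\rho+o(1)$. A positive total effect requires this fraction to exceed $1/2$, and Markov's inequality completes the proof. ∎
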